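\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\OPT}{\textup{OPT}}
\newcommand{\lca}{\operatorname{lca}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\QP}{\mathrm{QP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Graph Partitioning with Group, Polyhedral and Submodular Demands:\\
Nearly Tight Conditional and Oracle Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Graph Partitioning with Demands} (GPD) asks for a cheapest way to cut a graph into clusters of small demand. \textsc{Hierarchical Clustering with Demands} (HCD) is the corresponding version of Dasgupta's problem. For one fixed matrix of pair demands, Szyfelbein and Dereniowski approximate both problems within $O(\sqrt{\log n})$, with fixed bi-criteria parameters in the case of GPD.

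We study three broader models: demands between groups of vertices, pair demands that range over a polytope, and monotone submodular demands. In each of them, region growing gives an $O(\log n)$-approximation for HCD and for bi-criteria GPD. On graphs excluding a fixed minor the ratio is constant.

Our main results are nearly matching lower bounds. Assume that NP has no quasi-polynomial-time algorithms. For every $\eps>0$, both problems are then hard to approximate within $(\log n)^{1-\eps}$ for demand polytopes given by explicit linear programs. If the Small-Set Expansion Hypothesis also holds, the same is true for explicit group demands. For GPD, this remains true when the demand of a cluster is the number of distinct vertex colors in it. Finally, for matroid rank functions given by a value oracle, polynomially many queries cannot give a ratio of $o(\log n/\log\log n)$. This last bound needs no complexity assumption. All three lower bounds hold for every fixed choice of the bi-criteria parameters.
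\end{abstract}

\section{Introduction}

The algorithm of Leighton and Rao for \textsc{Sparsest Cut} \cite{LR} solves a metric linear program and cuts the resulting metric into pieces of small diameter. This method, known as region growing, gives $O(\log n)$-approximations for many partitioning problems \cite{GVY,ENRS}. Arora, Rao and Vazirani \cite{ARV} improved the ratio for \textsc{Sparsest Cut} to $O(\sqrt{\log n})$. The improvement passes to balanced partitioning and to Dasgupta's hierarchical clustering objective \cite{Das,CC}.

In these two applications, a cluster is measured by its number of vertices. Szyfelbein and Dereniowski \cite{SD} asked whether the connection to \textsc{Sparsest Cut} survives when clusters are measured by demand. They showed that it does if the measure of $S$ is the total weight $w(S)$ of demand pairs inside $S$. Their tool is a generalized conductance, defined through the demand $w(S,V)$ incident to $S$. For pair demands, $w(S,V)$ is within a factor of two of a sum of vertex weights, which brings the problem back to the classical setting.

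Many natural measures have no such additive proxy. Suppose that vertices are tasks, edges represent communication, and each task reads some files. A machine stores one copy of each file that its tasks read. Its memory use is again the incident demand $w(S,V)$, but the demands are now hyperedges. As another example, a traffic matrix may be known only to lie in a polytope \cite{BK}, so that every cluster must be provisioned for its peak internal traffic. Region growing handles both examples. We ask whether a suitable notion of conductance, or any other method, can do substantially better.

To state the problems, let $G=(V,E,c)$ be a supply graph with $n$ vertices and capacities $c\ge0$. Let $f\colon 2^V\to\mathbb{Q}_{\ge0}$ be monotone, with $f(\emptyset)=0$ and $W=f(V)$. We call $f(S)$ the \emph{demand} of $S$. In GPD we seek a partition of $V$ into parts of demand at most $\rho W$ that minimizes the capacity between different parts. A \emph{bi-criteria} algorithm is compared with this optimum but may use parts of demand up to $\eta W$, where $0<\rho<\eta<1$. In HCD we seek a rooted tree $\cT$ with leaf set $V$ that minimizes
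\[
 c(\cT)=\sum_{uv\in E}c(uv)\cdot f\bigl(V_{\lca_{\cT}(u,v)}\bigr),
\]
where the \emph{cluster} $V_x$ is the set of leaves below the node $x$. We consider three models.
\begin{description}
\item[Group demands.] The input lists weighted pairs $(A,A')$ of nonempty vertex sets, and $f(S)$ is the weight of the pairs for which $S$ meets both $A$ and $A'$. Singleton groups give the model of \cite{SD}. If $A=A'$ in every pair, then $f$ is the incident demand of a hypergraph. We call this case \emph{coverage demands}.
\item[Polyhedral demands.] Here $f(S)=\max_{w\in\cD}w(S)$, where $\cD$ is a nonempty polytope of nonnegative pair demands. It is given as a projection of an explicit rational linear system. A single point gives the model of \cite{SD}.
\item[Submodular demands.] The function $f$ is monotone, submodular and integer-valued, and is given by a value oracle.
\end{description}

\subsection{Our results and techniques}

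Table~\ref{tab} lists the results. We write $\QP$ for deterministic time $2^{(\log n)^{O(1)}}$ and SSEH for the Small-Set Expansion Hypothesis. Under the stated assumptions, the optimal exponent of $\log n$ is $1$ in all three models, whereas it is at most $1/2$ in the model of \cite{SD}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Demands & Type & Bound & Condition & Reference\\
\hline
All three models & Upper & $O(\log n)$ & none & Theorem~\ref{thm:upper}\\
All three models & Upper & $O(1)$ & a fixed minor excluded & Theorem~\ref{thm:upper}\\
Coverage & Lower & $(\log n)^{1-\eps}$ & SSEH and $\NP\not\subseteq\QP$ & Theorem~\ref{thm:cov}\\
Polyhedral & Lower & $(\log n)^{1-\eps}$ & $\NP\not\subseteq\QP$ & Theorem~\ref{thm:poly}\\
Matroid rank & Lower & $\Omega(\log n/\log\log n)$ & $n^{O(1)}$ value queries & Theorem~\ref{thm:oracle}\\
\hline
\end{tabular}
\caption{Each row applies to HCD, and to bi-criteria GPD with any fixed $0<\rho<\eta<1$.}
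\label{tab}
\end{table}

The upper bounds combine known tools. The contribution of this paper is the lower bounds. These do not come from hiding \textsc{Set Cover} in a star, since the problems have constant approximations on trees and planar graphs. The factor that they show to be nearly unavoidable is the one lost in decomposing a metric.

All three use the Hamming graph on words of length $r$ over an alphabet $\Sigma$. This graph has a cheap partition for every small set $X$ of symbols: isolate the symbols of $X$ in every coordinate. We choose the demands so that $X$ works when it solves a hard problem on $\Sigma$. For the converse we must handle arbitrary partitions. We prove that every moderately cheap partition has a part within which many coordinates can be rewritten, one after another, each with almost any symbol. If the problem on $\Sigma$ has no solution, this freedom lets the part collect almost all of the demand.

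The remaining issue is size. Since $\log n=r\log|\Sigma|$, the problem on $\Sigma$ must have a gap of nearly $r$, while $\log|\Sigma|$ is only a tiny power of $r$. For coverage demands we obtain such a gap from Manurangsi's biclique theorem \cite{Man}. Adding a few universal vertices turns its soundness guarantee into a power-law expansion inequality, and this inequality is preserved by tensor products. For polyhedral demands we start from hypergraph vertex cover. For matroids we choose $X$ at random and hide it in the oracle.

Our instances use large groups, or polytopes with many vertices. They give no new lower bound for a single matrix of pair demands, nor for \textsc{Multicut}.

\subsection{Related work}

Szyfelbein and Dereniowski \cite{SD} rule out constant ratios for HCD and bi-criteria GPD under SSEH. Constant ratios are also ruled out for Dasgupta's objective under SSEH \cite{CC}, and for \textsc{Multicut} under the Unique Games Conjecture \cite{CKKRS}. A recent preprint gives NP-hardness of every constant ratio for uniform \textsc{Sparsest Cut} \cite{OAI}. Algorithms for partitioning under several explicit vertex weightings appear in \cite{MM}. We know of no earlier nearly logarithmic lower bound in any of our three models.

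The closest lower bound is due to Al-Najjar, Ben-Ameur and Leguay \cite{ABL}. Under the Exponential Time Hypothesis, they prove $\Omega(\log n/\log\log n)$ hardness for the worst-case \emph{routing congestion} of a demand polytope, represented as it is here. Their graphs are series-parallel, and on such graphs our problems have constant approximations. Chen and Zhu \cite{CZ} give almost tight hardness for a different cut problem, \textsc{0-Extension}. Bonnet \cite{Bon} uses Cartesian powers of hard cut instances to prove constant-factor hardness of treewidth. Our supply graph is a Cartesian power of a clique, and the hard instance enters only through the demands.

Several ingredients have clear precedents. The peeling argument in Lemma~\ref{lem:core} resembles density arguments for one-inclusion graphs in learning theory \cite{CP}. Graph products are a standard means of amplifying biclique gaps (see \cite{Man}), and tensorization by Minkowski's inequality is familiar from hypercontractivity. Hiding sets of low rank from a value oracle follows \cite{SF,BH}.

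\section{Preliminaries}

For a subset $Y$ of a finite ground set, $\mu(Y)$ denotes its density. In a bipartite graph, $N(Y)$ is the neighborhood of $Y$. We write $(y)_+=\max\{y,0\}$.

The \emph{cost} $c(\cP)$ of a partition $\cP$ of $V$ is the capacity of the edges that join different parts. We call $\cP$ \emph{$B$-bounded} if each of its parts is a singleton or has demand at most $B$. Let $\OPT(B)$ be the least cost of such a partition, so that the optimum of GPD is $\OPT(\rho W)$. Allowing singletons guarantees feasibility and changes nothing for pair demands. By monotonicity, it does not matter whether parts are required to be connected.

Fix a tree $\cT$ and a number $B\ge0$. Among the clusters that are singletons or have demand at most $B$, the maximal ones form a $B$-bounded partition. Every edge $uv$ that it cuts has $f(V_{\lca(u,v)})>B$. Integrating over $B$ gives the level-by-level bound used in \cite{CC,SD}:
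\begin{equation}\label{eq:levels}
 c(\cT)\ \ge\ \int_0^W\OPT(B)\,dB .
\end{equation}

SSEH \cite{RS} asserts that for every $\zeta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular weighted graph, decide whether some vertex set of density $\delta$ has edge expansion at most $\zeta$, or all such sets have edge expansion at least $1-\zeta$. We use two published hardness results.

\begin{theorem}[Manurangsi {\cite[Lemma 9]{Man}}]\label{thm:man}
Assume SSEH. For every $\gamma>0$, given a bipartite graph with $m$ vertices on each side, it is NP-hard to distinguish the case that it contains $K_{(1/2-\gamma)m,(1/2-\gamma)m}$ from the case that it contains no $K_{\gamma m,\gamma m}$.
\end{theorem}

\begin{theorem}[Dinur, Guruswami, Khot and Regev \cite{DGKR}]\label{thm:dgkr}
For every $k\ge3$ and $\gamma>0$, given a $k$-uniform hypergraph, it is NP-hard to distinguish the case that some vertex cover has density at most $1/(k-1)+\gamma$ from the case that all vertex covers have density at least $1-\gamma$.
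\end{theorem}

\section{Warm Up: Logarithmic Approximation}

We extend the anchored linear program that \cite{SD} uses on trees. The extension is a spreading-metric relaxation in the sense of \cite{ENRS}.

\begin{theorem}\label{thm:upper}
In each of the three models, given $B\ge0$ and $0<\sigma\le1$, one can find in polynomial time a $(1+\sigma)B$-bounded partition of cost $O(\sigma^{-1}\log n)\cdot\OPT(B)$. Moreover, HCD has a polynomial-time $O(\log n)$-approximation. If the supply graph excludes a fixed minor, the factor $\log n$ can be dropped from both bounds.
\end{theorem}

\begin{proof}
We extend $f$ to $z\in[0,1]^V$. In the three models, respectively, let $F(z)$ equal
\[
 \sum_{(A,A')}w_{A,A'}\Bigl(\max_{u\in A}z_u+\max_{v\in A'}z_v-1\Bigr)_+,
 \qquad
 \max_{w\in\cD}\sum_{uv}w(uv)(z_u+z_v-1)_+,
\]
or the Lov\'asz extension $\int_0^1f(\{v:z_v\ge\lambda\})\,d\lambda$. In each case $F$ is convex and piecewise linear, and its value and a subgradient can be computed in polynomial time. Also $F(1_S)=f(S)$, and
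\begin{equation}\label{eq:F}
 F(z)\ge(1-2R)f(S)\quad\text{whenever $0<R<1/2$ and $z\ge1-R$ on $S$.}
\end{equation}

A vertex $v$ with $f(\{v\})>B$ is a singleton in every $B$-bounded partition. We cut off all such vertices, and may then assume that there are none. Using the ellipsoid method, minimize $\sum_{uv\in E}c(uv)d(u,v)$ over the semimetrics $d\colon V^2\to[0,1]$ that satisfy
\[
 F\bigl(1-d(a,\cdot)\bigr)\le B\qquad\text{for all }a\in V.
\]
The $0/1$ semimetric of a $B$-bounded partition is feasible, so the minimum is at most $\OPT(B)$.

Let $R=\sigma/4$. Region growing \cite{LR,GVY} finds a partition into parts of $d$-diameter at most $R$, with cost $O(R^{-1}\log n)\sum_{uv}c(uv)d(u,v)$. With a fixed minor excluded, \cite{KPR} gives the factor $O(R^{-1})$ instead. Both results are applied to the shortest-path metric of the edge lengths $d(u,v)$, which dominates $d$. For a part $S$ and any $a\in S$, inequality \eqref{eq:F} gives $f(S)\le B/(1-2R)\le(1+\sigma)B$.

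For HCD, let $\alpha$ be the ratio just obtained for $\sigma=1$, and let $B_i=2^{-i}W$. For $i=1,2,\dots$, compute a $2B_i$-bounded partition $\cP_i$ of cost at most $\alpha\,\OPT(B_i)$. Stop once $2B_i$ is below every positive value of $f$. A polynomial number of steps suffices, because these values have polynomial bit length. Build $\cT$ from the common refinements of $\cP_1,\dots,\cP_i$, followed by singletons. An edge first cut by $\cP_i$ is charged at most $4B_i$ per unit of capacity, and an edge cut by no $\cP_i$ is charged $0$. Since $\OPT(\cdot)$ is nonincreasing,
\[
 c(\cT)\le4\alpha\sum_iB_i\,\OPT(B_i)\le8\alpha\int_0^W\OPT(B)\,dB .
\]
Applying \eqref{eq:levels} to an optimal tree completes the proof.
\end{proof}

\section{Partitions of the Hamming Graph}

Let $\Sigma$ be an alphabet of $q\ge2$ \emph{symbols}. The Hamming graph has the \emph{words} $x\in\Sigma^r$ as vertices, and two words are adjacent if they differ in exactly one coordinate. We give every edge capacity $2/(rq^{r+1})$, so the graph is unweighted up to scaling. Choose a uniform word $x$, and obtain $y$ by replacing a uniform coordinate with a uniform symbol. Then
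\[
 c(\cP)=\Pr[x\text{ and }y\text{ lie in different parts of }\cP].
\]
In particular, the total capacity is at most $1$. A \emph{line} is a set of $q$ words that agree outside one coordinate.

\subsection{Product partitions}

For $X_1,\dots,X_r\subseteq\Sigma$, let $\cP(X_1,\dots,X_r)$ consist of the nonempty products $K_1\times\dots\times K_r$ in which each $K_i$ is either $\Sigma\setminus X_i$ or a singleton $\{a\}$ with $a\in X_i$. In the second case we say that the part \emph{fixes} $a$ in coordinate $i$. Resampling coordinate $i$ changes the part only if the old or the new symbol lies in $X_i$. Hence
\begin{equation}\label{eq:product}
 c\bigl(\cP(X_1,\dots,X_r)\bigr)\le\frac2r\sum_{i=1}^r\mu(X_i).
\end{equation}

\subsection{Arbitrary partitions}

The parts of a cheap partition need not resemble products. The next lemma extracts the one property that we need.

\begin{lemma}\label{lem:core}
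Let $0<\phi\le1/4$ and $c(\cP)\le\phi$. Then some part of $\cP$ contains a nonempty set $Q$ in which every word lies on at least $\phi r$ lines $\ell$ with $|Q\cap\ell|>(1-2\phi)q$.
\end{lemma}

\begin{proof}
For a set $K$, write $p_\ell(K)=|K\cap\ell|/q$. We have
\[
 c(\cP)=\frac1{rq^r}\sum_{K\in\cP}\ \sum_\ell q\,p_\ell(K)\bigl(1-p_\ell(K)\bigr).
\]
Since the sizes of the parts sum to $q^r$, some part $K$ satisfies $\sum_\ell qp_\ell(1-p_\ell)\le\phi r|K|$, where $p_\ell=p_\ell(K)$. Define
\[
 \Psi(S)=\sum_\ell\bigl(|S\cap\ell|-(1-2\phi)q\bigr)_+ .
\]
We have $(y)_+\ge py$ for all real $y$ and $p\in[0,1]$, and $\sum_\ell qp_\ell=r|K|$. Therefore
\[
 \Psi(K)\ge\sum_\ell qp_\ell\bigl(2\phi-(1-p_\ell)\bigr)\ge2\phi r|K|-\phi r|K|=\phi r|K|.
\]
Start with $S=K$. While some word of $S$ lies on fewer than $\phi r$ lines with $|S\cap\ell|>(1-2\phi)q$, delete that word. Each deletion lowers $\Psi$ by less than $\phi r$. As $\Psi(\emptyset)=0$, the process cannot delete all of $K$. Let $Q$ be what remains.
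\end{proof}

We call $Q$ a \emph{core}. It has at least two words. For any integer $s\le\phi r$, it supports the following \emph{walk of length $s$}. Start at a fixed word of $Q$. In each step, take the first coordinate that has not been used and whose line through the current word has more than $(1-2\phi)q$ words of $Q$. Such a coordinate exists because fewer than $s$ have been used. Call a symbol \emph{allowed} if writing it in this coordinate keeps the word in $Q$, and write any allowed symbol there. The walk has two properties:
\begin{enumerate}
\item[(W1)] In each step, the allowed symbols depend only on the earlier steps and have density greater than $1-2\phi$.
\item[(W2)] The final word lies in $Q$, and no written symbol is overwritten.
\end{enumerate}
Two different sequences of choices give different final words, since at their first difference they write different symbols in the same coordinate. Thus
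\begin{equation}\label{eq:size}
 |Q|\ge\bigl((1-2\phi)q\bigr)^s .
\end{equation}

\section{Hardness Results}

Our two reductions share their parameters. Fix $\eps>0$ such that $1/\eps\ge10$ is an integer. The source instance has size $m$, which we assume to be large in terms of all fixed constants. We will choose an integer $t$ with $(\log m)^{1/\eps}\le t\le O_\eps((\log m)^{1/\eps})$, and set
\begin{equation}\label{eq:par}
 \phi=t^{-\eps}/2,\qquad s=\lceil t^{1+2\eps}\rceil,\qquad r=\lceil s/\phi\rceil .
\end{equation}
Then $s\le\phi r$, $r=O(t^{1+3\eps})$ and $r\le t^2$. The next lemma states what the reductions must achieve.

\begin{lemma}\label{lem:gap}
Fix a demand model. Suppose that, for every such $\eps$, some NP-hard promise problem reduces in time $m^{O_\eps(r\log t)}$ to instances with $W=1$ and total capacity at most $1$, such that:
\begin{description}
\item[YES:] Some partition of cost at most $2t^{-1+\eps}$ has all parts of demand at most $1/t$.
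\item[NO:] Every partition of cost at most $\phi$ has a non-singleton part of demand at least $1-1/t$.
\end{description}
Then, unless $\NP\subseteq\QP$, for no $\eps'>0$ is there a polynomial-time $(\log M)^{1-\eps'}$-approximation for HCD, or for bi-criteria GPD with fixed $0<\rho<\eta<1$. Here $M\ge n$ is the input length.
\end{lemma}

\begin{proof}
For large $m$ we have $1/t\le\rho$ and $\eta<1-1/t$. In the YES case, $\OPT(\rho)\le2t^{-1+\eps}$. In the NO case, every $\eta$-bounded partition costs more than $t^{-\eps}/2$.

For HCD in the YES case, split the root by the given partition and then split each part into singletons. This tree costs at most $2t^{-1+\eps}+1/t\le3t^{-1+\eps}$. In the NO case, \eqref{eq:levels} shows that every tree costs at least $(1-1/t)\phi\ge t^{-\eps}/4$.

For either problem, a ratio below $t^{1-2\eps}/12$ therefore distinguishes the two cases. The logarithm of the running time of the reduction is $O_\eps(t^{1+4\eps}\log t)\le t^{1+5\eps}$. So the reduction is quasi-polynomial in $m$, and
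\[
 (\log M)^{1-7\eps}\le t^{(1+5\eps)(1-7\eps)}=t^{1-2\eps-35\eps^2}<t^{1-2\eps}/12 .
\]
It remains to choose $\eps\le\eps'/7$.
\end{proof}

\subsection{Hardness for coverage demands}

\begin{theorem}\label{thm:cov}
Assume SSEH and $\NP\not\subseteq\QP$, and fix $\eps'>0$ and $0<\rho<\eta<1$. With explicit coverage demands, neither HCD nor bi-criteria GPD has a polynomial-time $(\log n)^{1-\eps'}$-approximation. This holds even with uniform capacities and uniform demand weights, and with $n$ replaced by the input length.
\end{theorem}

We first amplify Theorem~\ref{thm:man}. The two sides of each bipartite graph below are called \emph{symbols} and \emph{colors}. In a tensor product $H\otimes H'$, a pair of symbols is adjacent to a pair of colors if they are adjacent in both factors.

\begin{lemma}\label{lem:tensor}
Fix $0<\theta\le1$. Call a bipartite graph \emph{$\kappa$-expanding} if $\mu(N(Y))\ge\kappa\,\mu(Y)^\theta$ for every set $Y$ of colors. If $H$ is $\kappa$-expanding and $H'$ is $\kappa'$-expanding, then $H\otimes H'$ is $\kappa\kappa'$-expanding.
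\end{lemma}

\begin{proof}
Let $Y$ be a set of colors of $H\otimes H'$. For a color $g$ of $H$, let $y(g)$ be the density of the fiber $\{g':(g,g')\in Y\}$. For a symbol $a$ of $H$, the fiber of $N(Y)$ over $a$ has density at least $\kappa'\max_{g\in N(a)}y(g)^\theta$, where an empty maximum is $0$. Let $Y_\lambda=\{g:y(g)^\theta>\lambda\}$, and take norms with respect to the uniform probability measure. Then
\begin{align*}
 \mathbb{E}_a\max_{g\in N(a)}y(g)^\theta
 &=\int_0^1\mu(N(Y_\lambda))\,d\lambda
 \ \ge\ \kappa\int_0^1\|1_{Y_\lambda}\|_{1/\theta}\,d\lambda\\
 &\ge\kappa\,\Bigl\|\int_0^11_{Y_\lambda}\,d\lambda\Bigr\|_{1/\theta}
 =\kappa\,\|y^\theta\|_{1/\theta}=\kappa\,\mu(Y)^\theta .
\end{align*}
The first inequality is the expansion of $H$, and the second is Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lem:amp}
There is $\gamma=\gamma(\eps)>0$ with the following property. Given an instance of Theorem~\ref{thm:man} and a sufficiently large power of two $t$, one can build in time $m^{O(\log t)}$ a bipartite graph with symbols $\Sigma$ and colors $\Gamma$. Every color has a neighbor, every symbol is adjacent to at most a $t^{-4}$ fraction of the colors, and:
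\begin{description}
\item[YES:] Some $Y\subseteq\Gamma$ has $\mu(Y)\ge t^{-1-\eps}$ and $\mu(N(Y))\le t^{-1+\eps}$.
\item[NO:] Every $Y\subseteq\Gamma$ with $\mu(Y)\ge t^{-3}$ has $\mu(N(Y))\ge t^{-\eps}$.
\end{description}
\end{lemma}

\begin{proof}
Let $\theta=\eps/4$, and choose a rational $\beta>0$ so small that
\[
 \tfrac12-\beta\ge2^{-1-\eps},\qquad \tfrac12+3\beta\le2^{-1+\eps},\qquad 1-\beta\ge2^{-\eps/8}.
\]
Set $\gamma=(\beta/2)^{1/\theta}$, so that $\gamma\le\beta$.

\emph{Step 1: universal symbols.} Take the bipartite complement of the instance, and add $\lceil\beta m\rceil$ new symbols adjacent to all colors. Call the result $H_0$. The new symbols have density between $\beta/2$ and $2\beta$.

In the YES case, the color side $Y_0$ of the biclique satisfies
\[
 \mu(Y_0)\ge\tfrac12-\gamma\ge2^{-1-\eps},\qquad
 \mu(N(Y_0))\le\tfrac12+\gamma+2\beta\le2^{-1+\eps}.
\]
In the NO case, a set $Y$ with $\mu(Y)\ge\gamma$ has fewer than $\gamma m$ non-neighbors, so $\mu(N(Y))\ge1-\gamma$. A nonempty set with $\mu(Y)<\gamma$ has $\mu(N(Y))\ge\beta/2=\gamma^\theta\ge\mu(Y)^\theta$. Thus $H_0$ is $2^{-\eps/8}$-expanding.

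\emph{Step 2: tensor power.} Write $t=2^j$ and let $H_1=H_0^{\otimes j}$. In the YES case, the set $Y_0^j$ has density at least $t^{-1-\eps}$. Its neighborhood $N(Y_0)^j$ has density at most $t^{-1+\eps}$. In the NO case, $H_1$ is $t^{-\eps/8}$-expanding by Lemma~\ref{lem:tensor}.

\emph{Step 3: small relative degrees.} Choose a prime $p\in[t^4,2t^4]$. Let $J$ have $\mathbb{F}_p^2$ on both sides, with $(u,v)$ adjacent to $(u',v')$ if $v+v'=uu'$. This graph is $p$-regular, and two distinct colors have at most one common neighbor. Hence any $p$ colors have at least $p^2-\binom p2\ge p^2/2$ neighbors.

We output $H_1\otimes J$. Every color has a neighbor, and every symbol is adjacent to at most a $1/p$ fraction of the colors. In the YES case, take $Y=Y_0^j\times\mathbb{F}_p^2$.

In the NO case, let $\mu(Y)\ge t^{-3}$. Let $Y'$ be the set of colors of $H_1$ whose fiber in $Y$ has density at least $t^{-3}/2$. Then $\mu(Y')\ge t^{-3}/2$, and each of these fibers has at least $p$ elements. So over each symbol in $N(Y')$, the fiber of $N(Y)$ has density at least $1/2$. For large $t$ this gives
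\[
 \mu(N(Y))\ge\tfrac12\,t^{-\eps/8}\,(t^{-3}/2)^{\eps/4}\ge\tfrac14\,t^{-7\eps/8}\ge t^{-\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $t$ be the least power of two that is at least $(\log m)^{1/\eps}$. Apply Lemma~\ref{lem:amp}, and take $\phi,s,r$ from \eqref{eq:par}. The supply graph is the Hamming graph on $\Sigma^r$. For each tuple $\mathbf g=(g_1,\dots,g_s)\in\Gamma^s$, create a coverage demand of weight $|\Gamma|^{-s}$ on the group
\[
 A_{\mathbf g}=\{x\in\Sigma^r:\ \text{each of }g_1,\dots,g_s\text{ is adjacent to some symbol of }x\}.
\]
Every color has a neighbor and $r\ge s$, so the groups are nonempty and $W=1$. The construction takes time $m^{O(r\log t)}$. We verify the two conditions of Lemma~\ref{lem:gap}.

\emph{YES case.} Let $X=N(Y)$. By \eqref{eq:product}, the partition $\cP(X,\dots,X)$ costs at most $2t^{-1+\eps}$. Consider one of its parts $K$. The only symbols of $X$ that occur in words of $K$ are those that $K$ fixes, and there are at most $r$ of them. Hence the colors that are adjacent to no symbol occurring in $K$ have density at least
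\[
 \mu(Y)-rt^{-4}\ge t^{-1-\eps}-t^{-2}\ge t^{-1-\eps}/2 .
\]
If $\mathbf g$ contains such a color, then $K$ misses $A_{\mathbf g}$. Consequently,
\[
 f(K)\le\bigl(1-t^{-1-\eps}/2\bigr)^s\le\exp(-t^{\eps}/2)\le1/t .
\]

\emph{NO case.} Let $c(\cP)\le\phi$, and let $Q$ be a core inside a part $K$. Draw $g_1,\dots,g_s$ independently and uniformly from $\Gamma$. Run the walk of length $s$. In step $h$, write the first allowed symbol that is adjacent to $g_h$, and fail if there is none.

Condition on $g_1,\dots,g_{h-1}$ and on no earlier failure. By (W1), the set $A$ of allowed symbols is now determined, and $\mu(A)>1-t^{-\eps}$. Let $Y_A$ be the set of colors with no neighbor in $A$. Then $\mu(N(Y_A))<t^{-\eps}$, so Lemma~\ref{lem:amp} gives $\mu(Y_A)<t^{-3}$. Thus step $h$ fails with probability less than $t^{-3}$. If no step fails, the final word lies in $Q\cap A_{\mathbf g}$ by (W2). Therefore
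\[
 f(K)\ge f(Q)\ge1-st^{-3}\ge1-1/t .\qedhere
\]
\end{proof}

For GPD, one color per vertex is enough.

\begin{corollary}
Assume SSEH and $\NP\not\subseteq\QP$, and fix $\eps'>0$ and $0<\rho<\eta<1$. Suppose that the supply graph is vertex-colored, and that $f(S)$ is the number of distinct colors in $S$. Then bi-criteria GPD has no polynomial-time $(\log n)^{1-\eps'}$-approximation.
\end{corollary}

\begin{proof}
In the instance above, give all words one common color. For each $\mathbf g$ and each $x\in A_{\mathbf g}$, attach to $x$ a new leaf of color $\mathbf g$ by an edge of capacity $1$. A partition of cost at most $\phi$ cuts none of these edges. If no such edge is cut, a part with word set $K$ contains exactly $1+|\Gamma|^sf(K)$ of the $1+|\Gamma|^s$ colors, where $f$ is the coverage demand above. The GPD gap and the size bound in the proof of Lemma~\ref{lem:gap} are therefore unchanged.
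\end{proof}

\subsection{Hardness for polyhedral demands}

For ordinary pair demands that range over a polytope, SSEH is not needed.

\begin{theorem}\label{thm:poly}
Assume $\NP\not\subseteq\QP$, and fix $\eps'>0$ and $0<\rho<\eta<1$. With polyhedral demands, neither HCD nor bi-criteria GPD has a polynomial-time $(\log n)^{1-\eps'}$-approximation. This holds even with uniform capacities, and with $n$ replaced by the input length.
\end{theorem}

\begin{proof}
Let $k=2^{1/\eps}$, and consider a $k$-uniform hypergraph with vertex set $U$ and at least one hyperedge. By Theorem~\ref{thm:dgkr}, it is NP-hard to decide whether some vertex cover has density at most $2/k$ (YES), or all vertex covers have density at least $1/2$ (NO). Let $t=k^j$ be the least power of $k$ that is at least $(\log m)^{1/\eps}$. Note that $2^j=t^\eps$. The alphabet is $\Sigma=U^j$, so a symbol consists of $j$ \emph{letters}. The supply graph is the Hamming graph on $\Sigma^r$, with parameters \eqref{eq:par}.

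\emph{The polytope.} A controller chooses an initial word and then plays $s$ rounds. In each round it selects an unused coordinate and overwrites it with a symbol generated one letter at a time. To generate a letter, the controller names a hyperedge and receives a uniformly random vertex of that hyperedge. The controller may be adaptive and randomized. Let $\Pi$ be the set of distributions of the final word that it can achieve.

A state of this process records the current word, the used coordinates, the selected coordinate and the letters generated so far in the round. There are $n^{O(1)}$ states, and no state repeats. Introduce a nonnegative variable for each state and each action available in it, representing the probability that the state is reached and the action is taken. Require that the outflow of the initial state be $1$, and that the outflow of every other nonterminal state equal its inflow. The inflow is a linear expression whose coefficients are the transition probabilities. Every strategy gives a solution of this system. Conversely, every solution is realized by choosing actions in proportion to their variables. Thus $\Pi$ is a projection of an explicit linear system. Define
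\[
 \cD=\Bigl\{w\ge0:\ \text{for some }\pi\in\Pi,\ \sum_{y\ne x}w(xy)=2\pi(x)\text{ for all }x\in\Sigma^r\Bigr\}.
\]
Its description can be written in time $m^{O_\eps(r\log t)}$. If $w$ corresponds to $\pi$, then $w(V)=1$ and $w(S)\le\pi(S)$ for all $S$.

Every $\pi\in\Pi$ has a corresponding $w$. Indeed, the last letter is uniform among $k$ options, so $\pi(x)\le1/k<1/2$ for all $x$. Divide a circle of length $1$ into arcs of lengths $\pi(x)$. Let $w(xy)$ be the probability that a random antipodal pair has one point in the arc of $x$ and the other in the arc of $y$. No arc contains an antipodal pair, so $x$ has weighted degree $2\pi(x)$. In particular, $\cD\ne\emptyset$ and $W=1$. We now verify the conditions of Lemma~\ref{lem:gap}.

\emph{YES case.} Let $X_0$ be a vertex cover of density at most $2/k$, and let $X=X_0^j$. Then $\mu(X)\le2^j/t=t^{-1+\eps}$. By \eqref{eq:product}, the partition $\cP(X,\dots,X)$ costs at most $2t^{-1+\eps}$.

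Fix a part $K=K_1\times\dots\times K_r$ and a strategy. Condition on the history up to the selection of coordinate $i$ in some round. Every hyperedge meets $X_0$, so the new symbol lies in $X$ with probability at least $k^{-j}=1/t$. It equals any given symbol with probability at most $1/t$. Whether $K_i$ is $\Sigma\setminus X$ or a singleton, the new symbol therefore falls outside $K_i$ with probability at least $1/t$. It is never overwritten. Hence $\pi(K)\le(1-1/t)^s\le1/t$ for every $\pi\in\Pi$, and so $f(K)\le1/t$.

\emph{NO case.} We claim that if $Z\subseteq U^h$ has density less than $2^{-h}$, then the controller can generate $h$ letters whose sequence is certain to avoid $Z$. For $h=0$ the set $Z$ is empty. For $h>0$, consider the first letters whose fiber in $Z$ has density at least $2^{-(h-1)}$. They have density less than $1/2$, so they do not form a vertex cover. The controller names a hyperedge that avoids them and continues by induction.

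Now let $c(\cP)\le\phi$, and let $Q$ be a core inside a part $K$. The controller follows the walk in $Q$. By (W1), the disallowed symbols in each step have density less than $2\phi=2^{-j}$, so the claim lets it generate an allowed one. The resulting distribution $\pi$ is supported on $Q$. The corresponding $w$ has $w(Q)=1$, and hence $f(K)=1$.
\end{proof}

\subsection{Hardness for submodular demands}

The last bound places no limit on computation. In particular, it applies to algorithms that may solve any explicitly described cut problem exactly.

\begin{theorem}\label{thm:oracle}
Fix $0<\rho<\eta<1$. Consider a randomized algorithm for HCD or bi-criteria GPD that makes $n^{O(1)}$ value queries and succeeds with probability at least $1/2$. For infinitely many $n$, its approximation ratio is $\Omega(\log n/\log\log n)$. This holds even if the capacities are uniform and $f$ is the rank function of a laminar matroid. For GPD, the hidden constant depends on $\rho$.
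\end{theorem}

\begin{proof}
We use new parameters. Let $r$ be a large multiple of $20$, and set
\[
 u=r^5,\qquad q=u^{20},\qquad b=u^{4r},\qquad L=\lfloor\log_2(r/4)\rfloor .
\]
The supply graph is the Hamming graph with $n=q^r$ vertices, so $r=\Theta(\log n/\log\log n)$.

For each coordinate $i$ and symbol $a$, draw $\xi(i,a)$ independently and uniformly from $[0,1]$. For $1\le l\le L$, let
\[
 p_l=20(l+1)/r,\qquad X_i^l=\{a:\xi(i,a)\le p_l\},\qquad \cP_l=\cP(X_1^l,\dots,X_r^l),
\]
and let $\cP_0=\{V\}$. Each partition refines the preceding one. Call a set independent if, for every $0\le l\le L$, it has at most $b2^{-l}$ words in each part of $\cP_l$. These bounds are integers, so this defines a laminar matroid. Let $f$ be its rank function, and let $f_0(S)=\min\{|S|,b\}$.

\begin{lemma}\label{lem:hide}
For every fixed $S\subseteq V$, we have $\Pr[f(S)\ne f_0(S)]\le Le^{-2r^2}$.
\end{lemma}

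\begin{proof}
By passing to a subset, it suffices to bound the probability that a fixed set $S$ with $|S|\le b$ is dependent. Let $n_{i,a}$ be the number of words $x\in S$ with $x_i=a$. Call $(i,a)$ \emph{light} if $n_{i,a}\le b/u$, and \emph{heavy} otherwise. Each coordinate has at most $u$ heavy symbols. The number of words with fewer than $r/20$ light entries $(i,x_i)$ is therefore at most
\[
 2^r\cdot q^{r/20}\cdot u^r=(2u^2)^r\le b/r .
\]
Fix $l\ge1$. Let $Z$ count the words $x\in S$ that have no light entry with $x_i\in X_i^l$. Then
\[
 \mathbb{E}Z\le b/r+b(1-p_l)^{r/20}\le b/r+b2^{-l-1}.
\]
The variable $Z$ depends only on the values $\xi(i,a)$ of light pairs. Changing one of them changes $Z$ by at most $n_{i,a}$, and $\sum_{\text{light}}n_{i,a}^2\le(b/u)\cdot rb$. The bounded-differences inequality \cite{McD} gives
\[
 \Pr[Z>\mathbb{E}Z+b/r]\le\exp\Bigl(-\frac{2(b/r)^2}{rb^2/u}\Bigr)=e^{-2r^2}.
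\]
Outside this event we have $Z\le2b/r+b2^{-l-1}\le b2^{-l}$, because $2^l\le r/4$.

Now let $K\in\cP_l$. If $K$ fixes a light pair, then $|S\cap K|\le b/u\le b2^{-l}$. Otherwise $Z$ counts every word of $S\cap K$, and the same bound follows. A union bound over $l$ proves the lemma.
\end{proof}

First consider a deterministic algorithm that makes at most $e^{r^2}=n^{\omega(1)}$ queries. Run it on $f_0$, and list its queries, the parts or clusters of its output, and the set $V$. This list does not depend on $\xi$ and has at most $e^{r^2}+2n$ members. By Lemma~\ref{lem:hide}, with probability $1-o(1)$ the functions $f$ and $f_0$ agree on the entire list. In that event $W=b$, and the algorithm gives the same output on $f$, with the same feasibility and the same cost.

Apply Lemma~\ref{lem:core} and \eqref{eq:size} with $\phi=1/4$ and $s=r/4$. Every partition of cost at most $1/4$ has a part with at least $(q/2)^{r/4}\ge b$ words. So for $f_0$ we have $\OPT(B)>1/4$ whenever $B<b$. A feasible output for GPD thus costs more than $1/4$. By \eqref{eq:levels}, an output for HCD costs at least $b/4$.

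The optima for $f$ are much smaller. By \eqref{eq:product}, $\mathbb{E}\,c(\cP_l)\le2p_l$. For $l=\lceil\log_2(1/\rho)\rceil$, the partition $\cP_l$ is $\rho b$-bounded and has expected cost $O_\rho(1/r)$. The tree formed by $\cP_0,\dots,\cP_L$ and then the singletons has expected cost at most
\[
 \sum_{l=1}^L2p_l\cdot b2^{-(l-1)}+b2^{-L}=O(b/r).
\]
By Markov's inequality, the relevant solution costs at most ten times its expectation with probability at least $0.9$. Hence, with probability at least $0.9-o(1)$, the output of the algorithm is infeasible or has ratio $\Omega(r)$. For a randomized algorithm, averaging over its random bits gives a fixed $f$ on which this happens with probability greater than $1/2$.
\end{proof}

\end{document}
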